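# Near-Linear Reduction Algorithms for the NPMLE for Interval Censored Data in up to Four Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first step in computing the nonparametric maximum likelihood estimator (NPMLE) from $d$-variate interval censored data is to list the $m$ maximal intersections of $n$ observed boxes. The HeightMap algorithm of Maathuis (2005) does this in $O(n^d)$ time, however small $m$ is. We show that for $d\le 4$ the list can be computed in time linear in $n+m$, up to logarithmic factors. For $d=2$ we obtain the optimal bound $O(n\log n+m)$. For every fixed $d$ we obtain $\min\{n^{\lfloor d/2\rfloor}+m,\ nm\}$, again up to logarithmic factors. We also show that there is a barrier in dimension five: a near-linear algorithm for $d=5$ would detect and list triangles in arbitrary graphs in near-linear time.

**Key words:** Box Intersection Graph; Maximal Clique; Maximal Intersection; Output-Sensitive Algorithm.

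## 1. INTRODUCTION

Suppose that a random vector in $\mathbb R^d$ is subject to interval censoring. The data are then $n$ axis-parallel *observation boxes* $R_1,\dots,R_n$, each known to contain one realization. An NPMLE of the distribution function maximizes $\sum_i\log P_F(R_i)$ over $F$.

We call a nonempty intersection of one or more observation boxes a *meet*. A meet is a *maximal intersection* if every observation box contains it or is disjoint from it. The NPMLE is supported on the maximal intersections $A_1,\dots,A_m$, and the likelihood depends only on their masses (Turnbull 1976; Wong and Yu 1999). Listing them is known as the *reduction step*. In graph terms, it lists the maximal cliques of the intersection graph of the boxes, each clique being represented by its common intersection.

For $d=2$, Gentleman and Vandal (2001) gave an $O(n^5)$ algorithm, and Bogaerts and Lesaffre (2004) an $O(n^3)$ algorithm. The HeightMap algorithm of Maathuis (2005) takes $O(n^2)$ time, and $O(n^d)$ time in dimension $d$. This is optimal as a function of $n$ alone, since $m$ can be of order $n^d$. But $m$ can also be much smaller, and the natural goal is a running time close to $n+m$.

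General clique listing algorithms (Tsukiyama et al. 1977; Makino and Uno 2004) do adapt to $m$, but their bounds are a power of $n$ per clique. A point covered by the largest number of boxes can be found in $O(n\log n)$ time in the plane (Imai and Asano 1983), and in $O(n^{d/2})$ time for $d\ge3$ (Chan 2013). Chan (2023) treats cliques of fixed size. These geometric algorithms do not list the maximal intersections, and we know of no earlier near-linear listing bound for any $d\ge3$.

Throughout, $d\ge 2$ is fixed, and $\tilde O$ hides a power of $\log n$ that depends on $d$.

**Theorem 1.** *The $m$ maximal intersections of $n$ boxes in $\mathbb R^d$ can be computed deterministically*

*(a) in $O(n\log n+m)$ time and $O(n)$ working space, if $d=2$;*

*(b) in $\tilde O(n+m)$ time, if $d\le4$;*

*(c) in $\tilde O(\min\{n^{\lfloor d/2\rfloor}+m,\ nm\})$ time, for every $d$.*

Part (b) is the main result. Part (a) is an elementary refinement of HeightMap by standard sweeping tools, and is proved in Section 2. Section 3 describes the *Anchor* algorithm behind (b) and (c), and Section 4 proves it correct. Section 5 shows that (a) is optimal, and that extending (b) to $d=5$ would give near-linear triangle detection.

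## 2. PEAK ALGORITHM

### 2.1 Canonical boxes

We first apply the transformation of Maathuis (2005, Section 2.1) to each coordinate. It takes $O(n\log n)$ time, preserves the intersection structure, and removes ties and the distinction between open and closed endpoints. Afterwards every box is a product of intervals $(a,b]$, and the endpoints in each direction are the distinct integers $1,\dots,2n$. The output is transformed back in constant time per box.

### 2.2 Recognizing maximal intersections

Let $d=2$. Row $k$ and column $k$ correspond to the interval $(k-1,k]$. We process the vertical edges from left to right. A rectangle is *active* if its left edge has been processed and its right edge has not.

A *peak* is an interval $(y,y']$ such that $y,y'$ are consecutive among the $y$-endpoints of the active rectangles, $y$ is a lower endpoint, and $y'$ is an upper endpoint. The *stamp* of a row is the last processed vertical edge that covers the row, if there is one. Stamps play the role of the array of last entered rectangles in HeightMap.

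**Lemma 1.** *Consider the moment just before the edge at $x'$ is processed. A rectangle $A=(x,x']\times G$ is a maximal intersection if and only if the edge at $x'$ is a right edge covering $G$, the interval $G$ is a peak, and all rows of $G$ are stamped by a left edge at $x$.*

*Proof.* The four sides of a maximal intersection $A$ lie on the corresponding edges of rectangles containing $A$. An active endpoint strictly inside $G$ would belong to a rectangle that intersects $A$ without containing it. So would an edge strictly between $x$ and $x'$ that covers a row of $G$. Hence the conditions are necessary.

Conversely, suppose that they hold. Since $G$ is a peak, all cells of $A$ in column $x'$ are covered by the same rectangles. By the stamp condition, this set of rectangles is constant along each row of $A$. Thus every rectangle that intersects $A$ contains it. This includes the rectangles that supply the four sides of $A$, and their intersection is $A$. ∎

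### 2.3 Time and space complexity

We keep three balanced search trees. They hold the active $y$-endpoints, the peaks, and the *runs*, which are the maximal intervals of rows with equal stamps.

At an edge with $y$-interval $I$, we split the runs at the ends of $I$. If the edge is a right edge, we visit each run inside $I$ that is stamped by a left edge, and report the peaks contained in that run. For either kind of edge, we then replace the runs inside $I$ by a single run and update the endpoints and peaks. By Lemma 1, this reports each maximal intersection exactly once.

Each edge creates $O(1)$ runs and changes $O(1)$ endpoints and peaks. Every visited run is deleted, and a visit costs $O(\log n)$ plus the number of peaks reported. The total is $O(n\log n+m)$ time and $O(n)$ working space, which proves Theorem 1(a).

## 3. MULTIVARIATE ANCHOR ALGORITHM

From now on we identify $(a,b]$ with the set of integers $\{a+1,\dots,b\}$. Let $N=2^h$ be the smallest power of two exceeding $2n$. A box $B$ is then a product of integer intervals $B_i=[l_i(B),u_i(B)]\subseteq[1,N-1]$.

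We store the observation boxes as points of $\mathbb Z^{2d}$ in a range tree, built in $\tilde O(n)$ time (de Berg et al. 2008, Chapter 5). Given upper and lower bounds on the $2d$ endpoints, it finds in $\tilde O(1)$ time a box that satisfies the bounds and minimizes or maximizes a specified endpoint, or reports that there is none.

### 3.1 Anchors

For $0<t<N$, put $t^\pm=t\pm2^\nu$, where $2^\nu$ is the largest power of two dividing $t$. We call $s$ an *ancestor* of $t$ if $s^-<t<s^+$. This is the ancestor relation of the complete binary search tree on $[1,N-1]$, with $t$ counted as its own ancestor. Thus $t$ has at most $h$ ancestors in the tree, and they form a chain. We also count $0$ and $N$ as ancestors of every $t$. Then $t^-$ and $t^+$ are ancestors of $t$, and the only ancestor strictly between them is $t$.

For points of $[1,N-1]^d$, ancestry is meant coordinatewise. The *depth* of a point is the sum of the tree depths of its coordinates.

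As in an interval tree, every nonempty interval in $[1,N-1]$ has a unique element that is an ancestor of all its elements. Taking this element in each direction gives the *center* $\operatorname{ctr}(B)\in B$ of a box $B$. It is an ancestor of every point of $B$.

There are $2d$ *sides*, a lower and an upper one in each direction. Let $c\in B$. We say that $B$ is *short at $c$* on the lower side of direction $i$ if $l_i(B)>c_i^-$, and on the upper side if $u_i(B)<c_i^+$. In either case $c_i$ is an ancestor of that endpoint. Moreover,

$$\operatorname{ctr}(B)_i=c_i\iff B\text{ is short at }c\text{ on both sides of direction }i.\tag{1}$$

An *anchor* is the center of a meet. There may be far more meets than maximal intersections, but there are few anchors.

**Lemma 2.** *There are at most $mh^d$ anchors. A point can be tested for being an anchor in $\tilde O(1)$ time. Given all anchors, the maximal intersections can be listed in $\tilde O(m)$ time.*

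*Proof.* Each meet contains a maximal intersection $A$, so its center is an ancestor of $\operatorname{ctr}(A)$. This gives the bound.

For a point $c$ lying in some observation box, let $M(c)$ be the intersection of all observation boxes containing $c$. It is found by $2d$ range queries. By (1), $c$ is an anchor exactly when $\operatorname{ctr}(M(c))=c$. Another $2d$ queries decide whether every box that intersects $M(c)$ contains it. Each maximal intersection $A$ equals $M(c)$ for exactly one anchor, namely $c=\operatorname{ctr}(A)$. ∎

### 3.2 Joining meets

The next lemma uses the familiar reduction of box intersection to equality of binary prefixes; see, for example, Abo Khamis et al. (2022).

**Lemma 3.** *Given a list of $s\le n^{O(1)}$ meets, the set of centers of all nonempty intersections $B\cap B'$, with $B,B'$ in the list, can be computed in $\tilde O(s+m)$ time.*

*Proof.* For a set $F$ of sides, let $B^F$ be the set of points of $B$ at which $B$ is short on every side in $F$. By (1), the required set is the union of the sets $B^F\cap (B')^{F^c}$ over all $B,B',F$.

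The set $B^F$ is a product. Its $i$th factor is either $B_i$ or a set of at most $h$ ancestors of an endpoint. Hence $B^F$ is a union of $O(h^d)$ *dyadic boxes*, that is, products of blocks $[a2^j,(a+1)2^j-1]$. The *shape* of a dyadic box is its vector of side lengths.

Fix $F$ and two shapes; there are $\tilde O(1)$ choices. Collect the pieces of the first shape from all $B^F$, and the pieces of the second shape from all $(B')^{F^c}$. Remove duplicates within each collection. Two pieces, one from each collection, intersect exactly when they lie in the same dyadic box of the coordinatewise maximum shape. Sorting by this box therefore lets us list the intersecting pairs, and then the points of their intersections.

Distinct dyadic boxes of one shape are disjoint, so no point is listed twice for the fixed choice. Every listed point is an anchor, and Lemma 2 gives the bound. ∎

We call this operation a *join*. It remains to choose a short list of meets to join.

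### 3.3 Probing from seeds

Put $r=1$ if $d\le4$, and $r=\lfloor d/2\rfloor$ otherwise. A *seed* is either an anchor that is already known, or a nonempty set of at most $r$ observation boxes. Each seed has a *stock* of observation boxes and a set of integers called *landmarks*.

- For an anchor, the initial stock is empty, and the initial landmarks are the ancestors of its coordinates.
- For a set of boxes, the initial stock is that set, and the initial landmarks are the ancestors of their endpoints.

Two observation boxes are *alike* if their corresponding endpoints compare in the same way ($<$, $=$ or $>$) with every landmark. A *probing step* does the following. For each nonempty class of alike boxes and each direction $i$, it adds to the stock a box of the class with smallest $l_i$, and one with largest $u_i$. It then adds the ancestors of the new endpoints to the landmarks. The landmarks are thus always closed under taking ancestors.

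We perform two probing steps for each seed. An *auxiliary meet* is a nonempty intersection of boxes from the resulting stock of a single seed. In particular, every intersection of at most $r$ observation boxes is auxiliary, if it is nonempty.

The Anchor algorithm starts with no known anchors. In each *round*, it probes from all seeds, joins the list of all auxiliary meets, and adds the resulting centers to the known anchors. After $2dh$ rounds it applies Lemma 2.

### 3.4 Time and space complexity

With $L$ landmarks there are at most $(2L+1)^{2d}$ classes, and each is an orthogonal range. Two probing steps therefore take $\tilde O(1)$ time and leave a stock of size $\tilde O(1)$. Any nonempty intersection of boxes is determined by at most $2d$ of them, so a seed gives $\tilde O(1)$ auxiliary meets.

There are $O(n^r+mh^d)$ seeds in each of the $O(\log n)$ rounds. By Lemma 3, the total time and space are $\tilde O(n^r+m)$. Section 4 shows that all anchors are found, which proves Theorem 1(b) and the first bound in (c).

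The bound $\tilde O(nm)$ comes from a simpler search, a geometric version of the exchange step of Tsukiyama et al. (1977). Start with the centers of the observation boxes. For each anchor $z$ found and each observation box $R$, let $p$ be the point of $R$ nearest to $z$. Test all ancestors of $p$ by Lemma 2, and keep the new anchors. This takes $\tilde O(nm)$ time.

If $z=\operatorname{ctr}(B)$ and $B\cap R\neq\emptyset$, then each $p_i$ lies between $z_i$ and a point of $B_i\cap R_i$. Hence $p\in B\cap R$, and $\operatorname{ctr}(B\cap R)$ is tested. By induction on the number of boxes forming a meet, all anchors are found. Running the two algorithms in alternation gives the minimum in (c).

## 4. CORRECTNESS OF THE ANCHOR ALGORITHM

Depths range from $0$ to $d(h-1)$. By induction on the depth, it suffices to prove the following.

**Proposition.** *Let $c$ be an anchor. If all anchors of smaller depth are known, then $c$ is found within two further rounds.*

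We fix $c$ and assume this hypothesis for the rest of the section. "Short" means short at $c$. The center of any meet containing $c$ is an ancestor of $c$, so it is either $c$ itself or available as a seed.

### 4.1 Replacing boxes

Let $P$ be a box containing $c$. A set of landmarks *brackets* $P$ in direction $i$ if it contains $s,t\in P_i$ with $s\le c_i\le t$. This holds in particular if $c_i$ is a landmark.

**Lemma 4.** *Let $P\ni c$ be an observation box and $b$ a direction. Suppose that, before a probing step, the landmarks bracket $P$ in every direction other than $b$, and that $P_b$ contains a landmark. Then after the step the stock contains a box $P^*\ni c$ that is alike to $P$ for those landmarks, and is short on every side outside direction $b$ on which $P$ is short.*

*Proof.* Let $y\in P_b$ be a landmark. By symmetry assume $y\le c_b$. Let $P^*$ be the box with largest $u_b$ selected from the class of $P$. Then $l_b(P^*)\le y\le c_b\le u_b(P)\le u_b(P^*)$. In the other directions, $P^*$ contains the bracketing landmarks. Hence $c\in P^*$.

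If $P$ is short on a side of direction $i\ne b$, one of the bracketing landmarks lies strictly between $c_i^-$ and $c_i^+$. Its ancestors $c_i^-,c_i,c_i^+$ are then landmarks, so $P^*$ is short on the same side. ∎

We call $P^*$ a *replacement* for $P$, with *free direction* $b$.

**Lemma 5.** *If some meet containing $c$ has a center that differs from $c$ in exactly one coordinate, then $c$ is found in the next round.*

*Proof.* Choose such a meet $B$ whose center $z$ is as deep as possible, and let $z_b\ne c_b$. For the seed $z$, Lemma 4 applies with free direction $b$ to each of the observation boxes forming $B$. Their replacements intersect in an auxiliary meet $B^*\ni c$. All $z_i^\pm$ are landmarks and replacements are alike to the originals, so $B^*\subseteq\prod_i(z_i^-,z_i^+)$.

Since $c$ is an anchor, some observation box $R\ni c$ is short on the side of direction $b$ that faces $z_b$. As $z_b$ is a proper ancestor of $c_b$, we have $z_b\notin R_b$. The center of $B^*\cap R$ thus agrees with $c$ outside direction $b$ and is deeper than $z$. By the choice of $B$ it equals $c$, and the join finds it. ∎

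From now on we may assume:

$$\text{no meet containing }c\text{ has a center differing from }c\text{ in exactly one coordinate.}\tag{2}$$

### 4.2 Bases and their diagrams

A *basis* is a set of observation boxes, all containing $c$, whose intersection has center $c$, and whose size $k$ is as small as possible. By (1), some member is short on each side. If $k\le2r$, the basis is a union of two seeds, and the join finds $c$. So assume $k>2r$; in particular $k\ge3$. Assumption (2) has two consequences.

**(B1)** Substituting a replacement for a member gives another basis. Indeed, the new center agrees with $c$ outside the free direction, and hence equals $c$.

**(B2)** For each member $P$, there are sides in at least two directions on which $P$ is the only short member. Otherwise, deleting $P$ would change at most one coordinate of the center, and hence none, contrary to the minimality of $k$.

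For each side, choose an *owner* among the members that are short on it. The resulting *diagram* is a multigraph whose vertices are the members. It has one edge for each direction $i$, joining the owners of the two sides of that direction. The edge is a loop if the owners coincide.

By (B2), each vertex is incident with at least two distinct edges. Therefore $k\le d$, and if $k=d$, the diagram is a disjoint union of cycles of length at least two. From (B2) we also obtain:

**(B3)** If $P$ is incident with exactly two edges, and one of them, $i$, is not a loop, then $P$ is the only member that is short on the side it owns in direction $i$.

For a member $P$, let $c^P$ be the center of the intersection of the other members. By minimality, $c^P\neq c$, so $c^P$ is a seed. It lies in every other member, and it agrees with $c$ in each direction whose edge is not incident with $P$.

**Lemma 6.** *Let edge $i$ join distinct members $P,Q$. Then the initial landmarks of $c^P$, or those of $c^Q$, bracket all remaining members in direction $i$.*

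*Proof.* Say that $P$ owns the lower side and $Q$ the upper side. Both $\alpha=c^P_i$ and $\beta=c^Q_i$ are ancestors of $c_i$. Since $\alpha\in Q_i$, we have $\alpha<c_i^+$, and so $\alpha\le c_i$. Similarly $\beta\ge c_i$. Every remaining member contains both numbers in its $i$th factor. One of $\alpha,\beta$ is an ancestor of the other, so one of the two seeds has both as landmarks. ∎

**Lemma 7.** *Let $P$ be incident with exactly two edges $i,j$, where $j$ joins $P$ to $S\ne P$. Suppose that $S$ is the only member that is short on the side it owns in direction $j$, and that the initial landmarks of $c^P$ bracket $S$ in direction $i$. Then $c$ is found in the next round.*

*Proof.* Use the seed $c^P$, which agrees with $c$ outside directions $i,j$. Since $c^P\in S$, the first probing step supplies a replacement $S^*$ with free direction $j$. By (B1) and the hypothesis on $S$, the box $S^*$ must be short on the side that $S$ owned in direction $j$. Hence $c_j$ is a landmark after this step.

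Every member other than $P,S$ is now bracketed in all directions except possibly $i$, and it contains $c^P$. The second step supplies replacements for all of them. Together with $S^*$, these intersect in an auxiliary meet $B$. Repeated use of (B1) gives $\operatorname{ctr}(B\cap P)=c$. ∎

**Lemma 8.** *If $k=d$ and the diagram has a cycle of length at least three, then $c$ is found in the next round.*

*Proof.* Take an edge $i$ of this cycle. By Lemma 6, we may name its ends $P,Q$ so that the landmarks of $c^P$ bracket the remaining members in direction $i$. The other edge at $P$ leads to a member $S\notin\{P,Q\}$. By (B3), Lemma 7 applies. ∎

If $d\ne4$, then $2\lfloor d/2\rfloor<k\le d$ forces $k=d$ with $d$ odd. The diagram then has an odd cycle, and Lemma 8 proves the Proposition.

### 4.3 Windows and parallel edges

Now let $d=4$, so that $r=1$ and $k\in\{3,4\}$.

In direction $i$, consider the chain of intervals consisting of $\{c_i\}$ and the intervals $[s^-,s^+]$, where $s$ runs over the ancestors of $c_i$ in $[1,N-1]$. For a member $P$, let the *window* $W_i(P)$ be the largest interval of this chain contained in $P_i$. Any two windows in the same direction are nested. We need two further facts.

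**(W1)** The endpoints of $W_i(P)$ are initial landmarks of the seed $\{P\}$. To see this, let $[s^-,s^+]$ be the next larger interval of the chain, which exists because $[0,N]\not\subseteq P_i$. An endpoint of $P_i$ lies strictly inside it, so $s^-,s,s^+$ are landmarks. The window is $\{s\}$, $[s^-,s]$ or $[s,s^+]$.

**(W2)** The endpoints of a window are ancestors of every integer strictly inside it. This is immediate from the definition.

**Lemma 9.** *Let distinct members $P,Q$ be joined by two edges. Then $P,Q$ can be exchanged for two boxes in the stock of a single seed, so that the result is a basis and their short sides in these two directions are retained.*

*Proof.* Number the two edges $1,2$. Then $c_1,c_2$ are initial landmarks of both $\{P\}$ and $\{Q\}$. By symmetry assume $W_3(P)\subseteq W_3(Q)$. By (W1), the landmarks of $\{P\}$ bracket $Q$ in directions $1,2,3$. If $Q_4$ contains an endpoint of $W_4(P)$, then Lemma 4 puts a replacement for $Q$ into the stock of $\{P\}$, and we are done by (B1).

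Otherwise $Q_4$ lies strictly inside $W_4(P)$. Then $W_4(Q)\subseteq P_4$, so the landmarks of $\{Q\}$ bracket $P$ in directions $1,2,4$. If $P_3$ contains an endpoint of $W_3(Q)$, we are done in the same way.

In the remaining case, $P_3$ also lies strictly inside $W_3(Q)$. Let $z=\operatorname{ctr}(P\cap Q)$, which is a seed because $k\ge3$. We have $z_1=c_1$, $z_2=c_2$, $z_3\in P_3$ and $z_4\in Q_4$. By (W2), the endpoints of $W_3(Q)$ and $W_4(P)$ are landmarks of $z$. Lemma 4 therefore supplies, in the stock of $z$, a replacement for $P$ with free direction $3$ and one for $Q$ with free direction $4$. Apply (B1) twice. ∎

### 4.4 Completing the four-dimensional case

If $k=4$, the diagram is a four-cycle or two disjoint pairs of parallel edges. Lemma 8 handles the four-cycle. In the other case, apply Lemma 9 to each pair in turn. This gives two auxiliary meets whose intersection has center $c$.

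Let $k=3$. If two distinct members are joined by two edges, apply Lemma 9 and join the resulting auxiliary meet with the third member.

Otherwise, let $e\le3$ be the number of edges that are not loops. Counting incidences gives $2e+(4-e)\ge6$, so $e\ge2$. As each vertex has at least two incident edges, the diagram is either a path with a loop at each end, or a triangle with one loop.

**A path with two loops.** Name the members and directions so that edge $1$ joins $X$ to $Z$, edge $2$ joins $Z$ to $Y$, edge $3$ is a loop at $X$, and edge $4$ is a loop at $Y$.

Apply Lemma 6 to edge $2$. If the landmarks of $c^Z$ bracket $X$ in direction $2$, then (B3) and Lemma 7, with $P=Z$ and $S=X$, finish the proof. Otherwise the landmarks of $x:=c^Y$ do so. The point $x$ lies in $X\cap Z$ and agrees with $c$ in directions $1,3$. Hence the first probing step from $x$ supplies a replacement for $X$ with free direction $4$. Substitute it, and call it $X$ again. The diagram is unchanged, because $X$ owns no side in direction $4$.

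Now argue symmetrically with edge $1$ of the new basis. Either we finish, or we may take $Y$ to be supplied by the first probing step from a seed $y\in Z$ that agrees with $c$ in directions $2,4$.

Suppose that $W_4(X)\subseteq Z_4$. After the first step from $x$, the landmarks include those of $\{X\}$. By (W1), they bracket $Z$ in directions $1,3,4$, and $x_2\in Z_2$. The second step supplies a replacement $Z^*$, and joining $X\cap Z^*$ with $Y$ finds $c$. The case $W_3(Y)\subseteq Z_3$ is symmetric, with the seed $y$.

Since windows are nested, we are left with
$$W_4(Z)\subseteq X_4\qquad\text{and}\qquad W_3(Z)\subseteq Y_3 .$$
The initial landmarks of $\{Z\}$ include $c_1,c_2$ and bracket $Y$ in direction $3$. If $Y_4$ contains an endpoint of $W_4(Z)$, then Lemma 4 gives a replacement $Y^*$ in the stock of $\{Z\}$. Joining $Z\cap Y^*$ with $X$ then finds $c$.

Otherwise $Y_4$ lies strictly inside $W_4(Z)$. Let $Y'$ be any box that the first step from $\{Z\}$ selects from the class of $Y$. It need not contain $c$. Being alike to $Y$, however, it has the following properties:

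- $c_i\in Y'_i$ for $i=1,2,3$;
- it satisfies the shortness inequality for the side that $Y$ owns in direction $2$;
- $Y'_4$ lies strictly inside $W_4(Z)$, which is contained in $X_4\cap Z_4$.

Hence $X\cap Z\cap Y'$ is nonempty, and its center is $z=(c_1,c_2,c_3,t)$ for some $t$ strictly inside $W_4(Z)$. The next round finds $z$ by joining $Z\cap Y'$ with $X$.

In the round after that, $z$ is a seed. By (W2), its landmarks bracket both $X$ and $Z$ in all four directions. Its stock therefore contains replacements $X^*,Z^*$, and joining $X^*\cap Z^*$ with $Y$ finds $c$.

**A triangle with one loop.** Let the loop be at $S$, and let edge $i$ join the other two members. By Lemma 6, we may name them $P,Q$ so that the landmarks of $c^P$ bracket $S$ in direction $i$. Let $j$ be the edge from $P$ to $S$. If $S$ is the only member that is short on the side it owns in direction $j$, then Lemma 7 applies.

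Otherwise, transfer the ownership of that side to another member that is short on it. If the new owner is $Q$, then $P,Q$ are joined by two edges. If it is $P$, the diagram becomes a path with a loop at each end. Both cases have been treated.

This proves the Proposition, and with it Theorem 1. ∎

## 5. EVALUATION OF THE ALGORITHMS

Every algorithm must read $n$ boxes and write $m$ boxes, so Theorem 1(b) is optimal up to logarithmic factors. Theorem 1(a) is optimal in the algebraic computation tree model. Indeed, the rectangles $\{t_i\}\times[0,1]$ have $n$ maximal intersections exactly when the $t_i$ are distinct, and deciding this takes $\Omega(n\log n)$ operations (Ben-Or 1983).

The next result explains the restriction to $d\le4$.

**Theorem 2.** *Suppose that for some $d\ge5$ and $\theta\ge1$, the maximal intersections can be computed in $\tilde O(n^\theta+m)$ time. Then in any graph with $e$ edges and $t$ triangles, given by its edge list, the triangles can be listed in $\tilde O(e^\theta+t)$ time, and the existence of a triangle can be decided in $\tilde O(e^\theta)$ time.*

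*Proof.* It suffices to treat $d=5$, since further factors can be taken equal for all boxes. Label the vertices by integers. Each edge, written with its smaller vertex first, gives one box of each of the following three kinds:

$$\begin{aligned}
X_{ab}&=\{a\}\times(-\infty,b]\times[b,\infty)\times\mathbb R\times\mathbb R,\\
Y_{ac}&=\{a\}\times\mathbb R\times\mathbb R\times(-\infty,c]\times[c,\infty),\\
Z_{bc}&=\mathbb R\times[b,\infty)\times(-\infty,b]\times[c,\infty)\times(-\infty,c].
\end{aligned}$$

All $Z$-boxes have a common point. Two boxes from the kinds $X$ and $Y$ intersect exactly when their first indices agree. Further, $X_{ab}$ intersects $Z_{b'c}$ exactly when $b=b'$, and $Y_{ac}$ intersects $Z_{bc'}$ exactly when $c=c'$.

We count the maximal cliques by the kinds of boxes they contain.

- A maximal clique without $Z$-boxes is determined by its common first index. There are at most $e$ of these.
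- At most one consists of $Z$-boxes only.
- One with kinds $X$ and $Z$ only consists of a single $X_{ab}$ and all $Z$-boxes with first index $b$. There are at most $e$ of these, and likewise at most $e$ with kinds $Y$ and $Z$ only.
- One with all three kinds is $\{X_{ab},Y_{ac},Z_{bc}\}$ for a triangle $a<b<c$.

Thus $n=3e$ and $m\le3e+1+t$. Each triangle appears in the output as the single point $(a,b,b,c,c)$, and can be recognized by looking up three edges. This proves the listing bound.

For detection, run the algorithm for the time allowed when $m\le3e+1$. If it finishes, inspect the output. If it does not, then $t>0$. ∎

No near-linear algorithm for triangle detection is known to us. The classical bound is about $e^{1.41}$ (Alon, Yuster and Zwick 1997). For listing in $\tilde O(e^\theta+t)$ time, the first exponent below $3/2$ is very recent and exceeds $1.499$ (arXiv:2612.27091). Theorem 2 is a reduction, not an unconditional lower bound, and we do not claim that the exponent in Theorem 1(c) is best possible.

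Our comparison with HeightMap is asymptotic, and we report no simulations. In the plane, the bounds of the Peak algorithm are never worse in time or in space. The power of $\log n$ in the Anchor algorithm is large, and we have not tried to reduce it. Running it in alternation with HeightMap retains the $O(n^d)$ time bound when $m$ is close to $n^d$.

## APPENDIX: PSEUDO CODE

```
Algorithm 1: Peak(R_1, ..., R_n)                        (d = 2)
  make the rectangles canonical
  start with one unstamped run, no active endpoints and no peaks
  for x' = 1 to 2n:
      let I be the y-interval of the edge at x'
      split the runs at the ends of I
      if the edge is a right edge:
          for each run inside I stamped by a left edge, say at x:
              for each peak G contained in the run:
                  output (x, x'] × G in the original coordinates
      replace the runs inside I by one run stamped by this edge
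      insert (left edge) or delete (right edge) the endpoints of I
      update the peaks next to these endpoints
```

```
Algorithm 2: Anchor(R_1, ..., R_n)                      (any fixed d)
  make the boxes canonical and build the range tree
  r := 1 if d <= 4, and floor(d/2) otherwise
  K := empty set                                        (known anchors)
  repeat 2dh times:
      L := empty list
      for each seed (a point of K, or a set of 1 to r boxes):
          initialize its stock and landmarks
          perform two probing steps
          append to L each nonempty intersection of 1 to 2d stock boxes
      K := K ∪ Join(L)                                  (Lemma 3)
  for each c in K:
      if every box that intersects M(c) contains it:    (Lemma 2)
          output M(c) in the original coordinates
```

## REFERENCES

Abo Khamis, M., Chichirim, G., Kormpa, A. and Olteanu, D. (2022). The complexity of Boolean conjunctive queries with intersection joins. *Proc. PODS*. arXiv:2106.13342.

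Alon, N., Yuster, R. and Zwick, U. (1997). Finding and counting given length cycles. *Algorithmica* 17, 209–223.

Ben-Or, M. (1983). Lower bounds for algebraic computation trees. *Proc. STOC*, 80–86.

de Berg, M., Cheong, O., van Kreveld, M. and Overmars, M. (2008). *Computational Geometry: Algorithms and Applications*, 3rd ed. Springer.

Bogaerts, K. and Lesaffre, E. (2004). A new, fast algorithm to find the regions of possible support for bivariate interval-censored data. *J. Comput. Graph. Statist.* 13, 330–340.

Chan, T. M. (2013). Klee's measure problem made easy. *Proc. FOCS*, 410–419.

Chan, T. M. (2023). Finding triangles and other small subgraphs in geometric intersection graphs. *Proc. SODA*. arXiv:2211.05345.

Gentleman, R. and Vandal, A. C. (2001). Computational algorithms for censored-data problems using intersection graphs. *J. Comput. Graph. Statist.* 10, 403–421.

Imai, H. and Asano, T. (1983). Finding the connected components and a maximum clique of an intersection graph of rectangles in the plane. *J. Algorithms* 4, 310–323.

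Maathuis, M. H. (2005). Reduction algorithm for the NPMLE for the distribution function of bivariate interval-censored data. *J. Comput. Graph. Statist.* 14, 352–362. arXiv:0906.3215.

Makino, K. and Uno, T. (2004). New algorithms for enumerating all maximal cliques. *Proc. SWAT*, 260–272.

*Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations* (2026). Preprint, arXiv:2612.27091.

Tsukiyama, S., Ide, M., Ariyoshi, H. and Shirakawa, I. (1977). A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.* 6, 505–517.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. Roy. Statist. Soc. Ser. B* 38, 290–295.

Wong, G. Y. C. and Yu, Q. (1999). Generalized MLE of a joint distribution function with multivariate interval-censored data. *J. Multivariate Anal.* 69, 155–166.
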